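# Rumors in a Network: Does Growth Expose the Culprit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well any estimator can find a uniformly random rumor source from one snapshot of the SI model. Shah and Zaman showed that on a line the detection probability at time $t$ is $O(t^{-1/2})$, and identified growth faster than a line as the threshold for non-trivial detection. We show that for a uniformly random source the comparison is reversed. On every geometric tree with growth exponent $\alpha>0$, the optimal detection probability has order $t^{-\alpha-1/2}\log t$. On an arbitrary large network with $\delta$ independent cycles per node it is $O(t^{-3/8}+\delta^{1/3})$. If the age of the rumor is known only up to a factor of two, it is $O(t^{-1/2}+\delta^{1/2})$, so that no large finite tree beats the line by more than a constant factor. We construct networks that attain both bounds for all $t$ and $\delta$. Finally, we construct bounded degree expanders on which a rumor that has reached at most $N$ nodes cannot be traced with probability above $N^{-1+\varepsilon}$.

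## 1 Introduction

When a virus, a failure or a false story has spread through a network, the only evidence is often a list of the nodes it reached. An investigator wants to recover from this list the node where it began. A network designer wants to know whether the shape of the network allows such an investigation at all.

Shah and Zaman [1] turned the first question into an estimation problem and proposed an answer to the second: the source is lost on trees that grow like a line, and can be found on trees that grow faster. Their estimator is derived from a uniform prior on the source, but their guarantee for trees of polynomial growth concerns one distinguished source. In this paper we keep the uniform prior, allow every estimator, and determine how large the detection probability can be.

### 1.1 Related Work

In [1], the rumor center is shown to be the maximum likelihood (ML) estimator on regular trees. Its detection probability is $O(t^{-1/2})$ on the line and is bounded away from zero for degree at least three. It tends to one on a geometric tree when the source is a node whose branches are balanced. General expanding graphs are left as a direction for research. The sequel [2] computes the limits for regular trees and treats Galton–Watson trees and other delay distributions. Confidence sets for the source on regular and growing trees are studied in [3, 4, 5]. Khim and Loh [4] also give an irregular tree on which the rumor center fails.

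The limits we know of that apply to all estimators concern particular networks. Besides the line and regular trees, these include several sources on a line [6] and a discrete cascade on Erdős–Rényi graphs [7]. The effect of leaves on the likelihood is surveyed in [8]. The result closest to our couplings is due to Ahlberg [9]. He shows that on periodic, essentially one-dimensional graphs, infections with different starting sets can be coupled to agree eventually. Goenka, Keevash and Przybyłowski [10] prove impossibility results for the source of a random walk. Fanti et al. [11] hide a source by changing the spreading protocol, whereas we keep the protocol and change the network.

To our knowledge, the optimal detection probability was not known for geometric trees, and no bound decaying in $t$ was known for all finite trees.

### 1.2 Our Contributions

We consider estimators that know the age $t$ of the rumor, and estimators that, like the rumor center, have no clock. The table gives the optimal detection probability for a uniform source. Every entry is sharp up to constant factors.

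| Network | With a clock | Without a clock |
|---|---|---|
| Every geometric tree, $\alpha>0$ | $t^{-\alpha-1/2}\log t$ | $t^{-\alpha-1/2}$ |
| Best large finite tree | $t^{-3/8}$ | $t^{-1/2}$ |
| Best large network with at most $\delta\le1$ independent cycles per node | $t^{-3/8}+\delta^{1/3}$ | $t^{-1/2}+\delta^{1/2}$ |

The line, which is the worst case in [1], is therefore the best finite tree for estimators without a clock. Non-trivial detection at large times requires a positive density of cycles. We also show that such a density is not enough, even when the network is an expander. So the regular tree guarantee of [1] has no extension with a constant depending only on degree and expansion.

Several tools are borrowed. The quantity we bound is Shtarkov's sum [12]. Rescaling delays at small statistical cost is used by Chatterjee [13] for fluctuation bounds. Weighting observations by a unit flow comes from the reconstruction problem [14]. Closure under least common ancestors is standard in graph algorithms [15], and towers of lifts are due to Bilu and Linial [16].

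### 1.3 Organization

Section 2 defines the model and the optimal detection probabilities. Section 3 gives their basic properties. The main results are stated in Section 4 and proved in Section 5. Section 6 concludes, and the Appendix proves some estimates for the Gamma distribution.

## 2 Rumor Source Estimator

### 2.1 Rumor Spreading Model

Let $G=(V,E)$ be a connected graph that is finite or has bounded degree. Write $d$ for its metric and $B(v,r)$ for its balls. Each edge $e$ has an independent exponential delay $\omega_e$ of mean one, and $T(v,x)$ is the least total delay of a path from $v$ to $x$. If $v$ is the source, the *snapshot* at time $t$ is
$$A_t=\{x:T(v,x)\le t\}.$$
We denote its law by $P_{v,t}$. This is the SI model of [1].

### 2.2 Rumor Source Estimator: With a Clock

An estimator is any function of the snapshot, possibly randomized, and it may depend on $G$ and $t$. For a finite family of measures on a countable set, put
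$$S(\{\mu_i\})=\sum_A\max_i\mu_i(A).$$
For finite $U\subseteq V$, let $S_t(U)=S(\{P_{v,t}\}_{v\in U})$.

If the source is uniform on $U$, every estimator is correct with probability at most $S_t(U)/|U|$, and the ML estimator attains this value. Thus $S_t(U)$ is the effective number of distinguishable sources. For a graph with $n$ nodes we write $p_t(G)=S_t(V)/n$. By the Markov property, a later snapshot can be simulated from an earlier one, so $p_t(G)$ is non-increasing in $t$.

### 2.3 Rumor Source Estimator: Without a Clock

Define $\bar S_t(U)$ and $\bar p_t(G)$ in the same way from the laws
$$\bar P_{v,t}=\frac1t\int_t^{2t}P_{v,u}\,du .$$
These describe a snapshot taken at an unknown uniform time in $[t,2t]$. If an estimator does not use the observation time, its detection probability averaged over $[t,2t]$ is at most $\bar p_t(G)$. This covers all the estimators of [1].

## 3 Distinguishable Sources: Properties

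The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $\mu\le\nu+[\varepsilon]$ if $\mu\le\nu+\mu'$ for some measure $\mu'$ of mass at most $\varepsilon$. We write $X=O_P(s)$ if $X/s$ is tight, uniformly over the sources and parameters under consideration.

Let $\Gamma_j$ be a sum of $j$ delays, with density $\gamma_j$. The Appendix proves the following for $j,\ell\ge1$:
$$\mathbf P(|\Gamma_j-j|\ge x)\le2e^{-x^2/(4J)}\qquad(j\le J,\ 0\le x\le J),\tag{1}$$
$$\gamma_j(s)\le Cj^{-1/2}e^{-|s-j|/(2\sqrt j)},\tag{2}$$
$$d_{TV}(\Gamma_j,\Gamma_j+a)\le\frac{C|a|}{\sqrt j},\qquad\int_0^\infty\max_{j\le\ell}\gamma_j(s)\,ds\le C\sqrt\ell.\tag{3}$$

**Proposition 1.**

*(i) $S$ is subadditive under unions of families. If $\mu_i\le\nu_i+[\varepsilon_i]$ for all $i$, then $S(\{\mu_i\})\le S(\{\nu_i\})+\sum_i\varepsilon_i$.*

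*(ii) Adding a probability measure $\mu'$ to a family that contains a probability measure $\mu$ increases $S$ by at most $d_{TV}(\mu,\mu')$.*

*(iii) If $\mu_i=\int f_i(s)K(s,\cdot)\,ds$ for a common Markov kernel $K$, then $S(\{\mu_i\})\le\int\max_if_i(s)\,ds$.*

*Proof.* Part (i) is immediate. In (ii), the maximum at $A$ grows by at most $(\mu'(A)-\mu(A))_+$. In (iii), move the maximum inside the integral and sum over $A$. ∎

The next proposition says that a tree with $M$ edges measures time no more accurately than $t/\sqrt M$.

**Proposition 2.** *Consider disjoint rooted trees with at most $M$ edges in total. Let $Q^i_u$ be the law of the snapshot of the $i$th tree at time $u$, started from its root. If $u_i,u_i'\in[t/4,2t]$ and $|u_i-u_i'|\le a$ for all $i$, then*
$$d_{TV}\Big(\bigotimes_iQ^i_{u_i},\ \bigotimes_iQ^i_{u_i'}\Big)\le\frac{Ca\sqrt M}{t}.$$
*For one tree and an interval $I\subseteq[t/4,2t]$, we have $\sum_A\sup_{u\in I}Q_u(A)\le1+C|I|\sqrt M/t$.*

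*Proof.* The snapshot at time $u$ is a fixed function of the variables $\omega_e/u$, which are exponential of rate $u$. The relative entropy between rates $u$ and $u'$ is $u'/u-1-\log(u'/u)\le Ca^2/t^2$. Sum over the edges and apply Pinsker's inequality. For the second claim, apply Proposition 1(ii) along finer and finer partitions of $I$, and use the continuity of $Q_u(A)$ in $u$. ∎

A source inside a small branch acts like a delayed source at the base of the branch.

**Proposition 3.** *Let $B$ be a tree with at most $t/8$ nodes, joined to the rest of $G$ by a single edge that ends at $x\notin B$. For $v\in B$ and $u\ge t$,*
$$P_{v,u}\le\int_0^{t/4}\gamma_{d(v,x)}(s)\,P_{x,u-s}\,ds+[Ce^{-ct}].$$

*Proof.* Let $P^\circ_{x,w}$ be the law of $A_w\cup B$ with source $x$. This set does not depend on the delays of the edges that touch $B$. By (1), those delays sum to at most $t/4$ except with probability $Ce^{-ct}$. When they do, the snapshot from $v$ is this set at time $w=u-T(v,x)$, and $T(v,x)\le t/4$. This proves the claim with $P^\circ$ in the integral. The same event gives $P^\circ_{x,w}\le P_{x,w}+[Ce^{-ct}]$ for $w\ge t/4$. ∎

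## 4 Main Results

### 4.1 General Networks: Detection Needs Cycles

For a finite connected graph define
$$\delta(G)=\frac{|E|-|V|+2}{|V|}.$$
The numerator is one more than the number of independent cycles. A tree with $n$ nodes has $\delta(G)=1/n$.

**Theorem 1.** *For every finite connected graph $G$ and every $t\ge1$,*
$$p_t(G)\le C\big(t^{-3/8}+\delta(G)^{1/3}\big),\qquad\bar p_t(G)\le C\big(t^{-1/2}+\delta(G)^{1/2}\big).$$

No assumption is made on degrees or growth. The theorem is consistent with the positive results of [1] for the infinite $d$-regular tree. That tree describes the neighborhood of a typical node in a $d$-regular graph of large girth, and such a graph has $\delta(G)>d/2-1$.

### 4.2 Combs: The Bounds Are Attained

**Theorem 2.** *For every $t\ge1$ and $\delta\in(0,1]$ there are arbitrarily large connected graphs $G,G'$ of maximum degree at most three, with $\delta(G),\delta(G')\le\delta$, such that*
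$$p_t(G)\ge c\big(t^{-3/8}+\delta^{1/3}\big),\qquad\bar p_t(G')\ge c\big(t^{-1/2}+\delta^{1/2}\big).$$
*The terms $t^{-3/8}$ and $t^{-1/2}$ are attained by trees.*

The exponent $3/8$ arises on a backbone with many legs of length about $t$. One leg measures time to within $\sqrt t$. Many legs together measure the distance of the source from the backbone to within $\sqrt\ell$, when that distance is about $\ell$. Attaching $\ell/\sqrt t$ teeth of length $\ell$ to a leg then creates $\ell^{3/2}/\sqrt t$ distinguishable sources. The teeth use as many nodes as the leg when $\ell=t^{3/4}$, which gives $t^{5/8}$ sources per $t$ nodes.

### 4.3 Geometric Trees: Worse than the Line

We call an infinite tree *geometric with exponent $\alpha$* if there are constants $b_1,b_2>0$ such that
$$b_1r^{\alpha+1}\le|B(v,r)|\le b_2r^{\alpha+1}\qquad\text{for all }v\text{ and all }r\ge1.\tag{4}$$
Summing the bounds on spheres in [1] shows that every geometric tree in the sense of [1] satisfies (4).

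**Theorem 3.** *Let $G$ be geometric with exponent $\alpha>0$. For all large $t$ and every ball $U$ of radius at least $10t$,*
$$\frac{S_t(U)}{|U|}=\Theta\big(t^{-\alpha-1/2}\log t\big),\qquad\frac{\bar S_t(U)}{|U|}=\Theta\big(t^{-\alpha-1/2}\big).$$
*The constants depend only on $\alpha,b_1,b_2$.*

So the faster the tree grows, the harder it is to find the source. This does not contradict Theorem 4 of [1], which gives detection probability tending to one at a balanced node $v^*$. The proof given there shows equally that the rumor center tends to $v^*$ from any other fixed source.

The definition in [2] controls only the spheres around the root. For those trees, Theorem 1 still gives the bound $Ct^{-3/8}$ for a uniform source in $B(v^*,R)$ as $R\to\infty$. Indeed, almost all such sources are at least $\sqrt R$ from the boundary. From them, the rumor leaves the ball by time $t$ with probability at most $O(R^\alpha)\,\mathbf P(\Gamma_{\lceil\sqrt R\rceil}\le t)\to0$.

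### 4.4 Expanders: Almost Perfect Hiding

A finite graph has *expansion at least $\eta$* if every set $W$ of at most half its nodes has at least $\eta|W|$ outgoing edges.

**Theorem 4.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. For every large $N$ there are a time $t$ and arbitrarily large graphs $G$, with maximum degree six and expansion at least $\eta$, such that*

1. *from every source, $|A_t|\le N$ with probability at least $0.99$;*
2. *$p_u(G)\le N^{-1+\varepsilon}$ for every $u\ge t$.*

Guessing a random infected node at time $t$ succeeds with probability at least $0.99/N$, so the exponent is optimal up to $\varepsilon$. The size of $G$ is unrelated to $N$, so the infected fraction of the network can be as small as we like.

## 5 Proofs

### 5.1 Proof of Theorem 1

We cut the graph into trees by removing a few nodes, and show that neighboring sources far from these nodes are hard to tell apart. The two lemmas are proved at the end of this subsection.

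**Lemma 1.** *Let $G$ have $n$ nodes, let $\delta=\delta(G)$, and let $M\ge1$. There is a nonempty set $Z$ with $|Z|\le4\delta n+2n/M$ such that every component of $G-Z$ is a tree with at most $M$ nodes, joined to $Z$ by one edge or by two edges with different ends in $Z$. At most $|Z|$ components are joined by two edges.*

Call the nodes of $Z$ *hubs*, and put $r(x)=d(x,Z)$. A component joined by two edges contains a path connecting them, called its *spine*. The hubs and the spines form the *core*.

The rest of $G$ consists of trees hanging from the core. A node $x$ outside the core has a parent, namely its neighbor toward the core, and $r(x)$ exceeds the parent's value by one. Let $m(x)\le M$ be the number of nodes in the subtree rooted at $x$.

**Lemma 2.** *Let $xy$ be an edge, let $1\le r\le\min\{r(x),r(y),t/4\}$, and let $u\in[t/2,2t]$. Then*
$$d_{TV}(P_{x,u},P_{y,u})\le C\big(r^{-1/2}+\sqrt M/t\big).$$

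**The bound without a clock.** We may assume $t\ge8$. Take $M=t/8$. Build up the core from $Z$ by adding spine nodes in order of their distance from $Z$. A spine has at most two nodes at each distance. By Lemma 2 and Proposition 1(ii), a spine with $k$ nodes therefore adds at most $C\sqrt k$. For $u\in[t/2,2t]$, the Cauchy–Schwarz inequality gives
$$S_u(\text{core})\le|Z|+C\sqrt{|Z|n}\le Cn\sqrt{\delta+1/t}.$$

Every other node $v$ lies in a branch of at most $t/8$ nodes attached to a core node $x$. Averaging Proposition 3 over $u\in[t,2t]$ gives
$$\bar P_{v,t}\le\frac1t\int_{t/2}^{2t}P_{x,u}\,du+[Ce^{-ct}].$$
This also holds for $v=x$. Hence $\bar S_t(V)\le Cn\sqrt{\delta+1/t}+Cne^{-ct}$, as required.

**The bound with a clock.** Put
$$\ell=\big\lfloor\min\{t^{3/4},\delta^{-2/3}\}\big\rfloor.$$
The claim is trivial if $\ell<512$. Otherwise $\ell\le t/8$, and it suffices to show that $S_t(V)\le Cn/\sqrt\ell$. Apply Lemma 1 with $M=t^2/\ell$, so that $\sqrt M/t=\ell^{-1/2}$.

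Call a node $x$ outside the core *light* if $m(x)\le t/8$, and *heavy* otherwise. The *anchor* of a light node is its nearest ancestor that is not light. Every other node is its own anchor. Let $U=\{v:r(v)\le\ell\}$. The anchor of a node of $U$ lies in $U$.

*Step 1: sources far from the hubs.* Add the nodes outside $U$ in order of their distance from $Z$. Each has a neighbor that is already present and is at distance at least $\ell$ from $Z$. By Lemma 2,
$$S_t(V)\le S_t(U)+Cn/\sqrt\ell.\tag{5}$$

*Step 2: sources anchored in the core.* Let $X$ be the part of the core inside $U$, and let $U_0$ be the set of nodes of $U$ anchored in $X$. Adding spine nodes as above gives $S_u(X)\le C|Z|\sqrt\ell$ for $u\in[t/2,2t]$. A node of $U_0$ is within distance $\ell$ of its anchor. Proposition 3 and (3) give
$$\begin{aligned}S_t(U_0)&\le S_t(X)+\int_0^{t/4}\max_{j\le\ell}\gamma_j(s)\,S_{t-s}(X)\,ds+Cne^{-ct}\\&\le C|Z|\ell+Cne^{-ct}.\end{aligned}\tag{6}$$

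*Step 3: sources with heavy anchors.* The heavy nodes form a rooted forest. Its leaves have disjoint subtrees in $G$, so there are at most $8n/t$ of them. The forest therefore splits into at most $16n/t$ maximal descending chains in which every node but the last has exactly one heavy child.

Let $J=(x_1,\dots,x_k)$ be the part of one chain that lies in $U$, assumed nonempty. Let $U_J$ be the set of nodes of $U$ anchored in $J$. Let $z$ be the parent of $x_1$, and put $L=\max\{k,\sqrt\ell\}\le\ell$. Split $G$ into three edge-disjoint parts:

- The *upper part* is $G$ without the subtree of $x_1$.
- The *lower part* is $x_k$ together with the subtrees of its heavy children.
- The *middle* is the path from $z$ to $x_k$ together with the light subtrees attached to $J$.

Let the source be $v\in U_J$. The time $\tau^+=T(v,z)$ has density $\gamma_j$ for some $j\le\ell$. The time $\tau^-=T(v,x_k)$ satisfies $|\tau^+-\tau^-|\le T(z,x_k)$.

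Consider the event that $\tau^+\le t/4$, that $T(z,x_k)\le2L$, and that each light subtree attached to $J$ has total delay at most $t/4$, including its attaching edge. This event depends only on the delays in the middle. There are at most $M\le t^2$ such subtrees, so by (1) the event fails with probability at most $Ce^{-c\sqrt\ell}$.

On this event the middle is fully infected at time $t$. The snapshot $A$ is then determined by its upper and lower parts $A^+$ and $A^-$. Given the delays in the middle, these are independent with laws $Q^+_{t-\tau^+}$ and $Q^-_{t-\tau^-}$. Here $Q^+$ and $Q^-$ are the snapshot laws of the two parts, started from $z$ and $x_k$. Up to a measure of mass $Ce^{-c\sqrt\ell}$, we thus have
$$P_{v,t}(A)\le\int_0^{t/4}\max_{j\le\ell}\gamma_j(s)\;Q^+_{t-s}(A^+)\sup_{|s'-s|\le2L}Q^-_{t-s'}(A^-)\,ds,$$
where the right side is taken to be zero unless $A$ contains the middle.

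The right side does not depend on $v$. Sum it over $(A^+,A^-)$, using Proposition 2 and (3):
$$S_t(U_J)\le C\sqrt\ell\,\Big(1+\frac{L\sqrt{m(x_k)}}t\Big)+C|U_J|e^{-c\sqrt\ell}.$$
We have $\sqrt{\ell M}=t$, and $m(x)\ge m(x_k)>t/8$ for $x\in J$. Hence
$$\frac{L\sqrt{m(x_k)}}t\le1+\frac1t\sum_{x\in J}\sqrt{m(x)}\le1+\frac{\sqrt8}{t^{3/2}}\sum_{x\in J}m(x).$$
Nodes outside the core with the same value of $r$ have disjoint subtrees. So the sum of $m(x)$ over all heavy $x\in U$ is at most $\ell n$. Summing over the chains gives
$$S_t(U\setminus U_0)\le Cn\Big(\frac{\sqrt\ell}t+\Big(\frac\ell t\Big)^{3/2}+e^{-c\sqrt\ell}\Big).\tag{7}$$

Combining (5), (6) and (7) with the bound on $|Z|$ yields
$$p_t(G)\le C\Big(\ell^{-1/2}+\delta\ell+\frac{\ell^2}{t^2}+\frac{\sqrt\ell}t+\Big(\frac\ell t\Big)^{3/2}\Big).$$
Since $\delta\le\ell^{-3/2}$ and $t\ge\ell^{4/3}$, each term is at most $\ell^{-1/2}$. This proves Theorem 1. ∎

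*Proof of Lemma 1.* Fix a rooted spanning tree. Mark the root and the ends of all edges outside the tree. This marks at most $2\delta n$ nodes. Next, repeatedly mark a deepest node whose remaining subtree has more than $M$ nodes, and set that subtree aside. This marks at most $n/M$ further nodes and leaves unmarked components of size at most $M$.

Let $Z$ be the closure of the marked set under least common ancestors. Taking the closure at most doubles the size. A component of $G-Z$ meets only tree edges, and it has one edge going up to $Z$. It cannot have two edges going down to $Z$, since it would then contain the least common ancestor of their ends. Finally, each hub is the lower end of at most one such edge. ∎

*Proof of Lemma 2.* We may assume that $L=\lfloor r/10\rfloor\ge1$. The edge $xy$ lies in a component $H$ of $G-Z$. Consider the one or two paths through $H$ from $x$ to a hub. Each has at least $10L$ edges, which we number starting from $x$.

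If there is one path, or if the two paths share their first $L+1$ edges, call edges $2,\dots,L+1$ the *buffer*. Otherwise there are two disjoint buffers, formed by edges $L+1,\dots,2L$ of each path. Let $p_i$ be the far end of the $i$th buffer. The *frame* is the union of $xy$ with the paths from $x$ to the nodes $p_i$. It has at most $5L$ edges.

Delete the edges of the frame. Each frame node other than the $p_i$ becomes the root of a tree inside $H$, and these *side trees* have at most $M$ edges in total. What remains is the *outside*, which meets the frame only at the $p_i$.

Let $\tau(w)$ be the delay along the frame from the source to $w$. Let $A^\circ$ be the union of

- the frame;
- the snapshot of each side tree at time $u-\tau(w)$, where $w$ is its root;
- the set reached in the outside by time $u$, if each $p_i$ is infected at time $\tau(p_i)$.

When there are two buffers, an outside route from $p_1$ to $p_2$ must contain the path from $p_1$ to its hub, which has at least $8L$ edges. By (1), except with probability $Ce^{-cL}$, the frame has total delay at most $6L\le t/4$ and that path has delay greater than $6L$. In that case each frame node $w$ is infected at time $\tau(w)$, and $A_u=A^\circ$. It is therefore enough to couple the sets $A^\circ$ for the sources $x$ and $y$. We use primes for the source $y$.

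Use the same delays in the outside and on the frame edges not in a buffer. The delays on a buffer are determined by their sum, which is distributed as $\Gamma_L$, and by their proportions, which are independent of the sum. Use the same proportions for both sources.

Then $\tau(p_i)=\tau'(p_i)$ exactly when the two sums differ by $\pm\omega_{xy}$, with the sign determined by which of $x,y$ is nearer to $p_i$. Given $\omega_{xy}$, couple the sums to achieve this, independently for the buffers. By (3), this fails with probability at most $C/\sqrt L$.

On success, the two outside sets agree, and $|\tau(w)-\tau'(w)|\le2\omega_{xy}$ throughout the frame. Condition on the frame delays, and suppose both frames have total delay at most $t/4$. By Proposition 2, the snapshots of the side trees can be coupled to agree except with probability $C\omega_{xy}\sqrt M/t$. Taking expectations completes the proof. ∎

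### 5.2 Proof of Theorem 2

In each example we select a set of *candidates* and give a rule that recovers each candidate source with probability at least $1/2$. The optimal detection probability is then at least half the fraction of nodes that are candidates. The spacing of the candidates involves a constant $K$. The $O_P$ estimates do not depend on $K$, and we choose $K$ large at the end.

For bounded $t$ a long path suffices, since the rumor has not left its source with probability bounded below. So assume that $t$ is large.

**The term $t^{-1/2}$.** On a long path, take candidates $\lceil K\sqrt t\rceil$ apart and at least $3t$ from the ends. At any time in $[t,2t]$, the midpoint of the snapshot is within $O_P(\sqrt t)$ of the source. Output the nearest candidate.

**The term $t^{-3/8}$.** Let $\ell=\lceil t^{3/4}\rceil$. Take a path with at least $t$ nodes, the *backbone*, and attach to each of its nodes a path of length $\lceil2t\rceil$, a *leg*. On each leg, attach a path of length $\ell$, a *tooth*, at every distance $y\in[2\ell,3\ell]$ from the backbone that is a multiple of $\lceil K\sqrt t\rceil$. The candidates are the tooth nodes whose distance $h$ from the leg is a multiple of $\lceil K\sqrt\ell\rceil$. Each leg accounts for $O(t)$ nodes and $\Theta(t^{5/8})$ candidates.

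Let the source be the candidate $(y,h)$ on leg $i$, and let $X_j$ be the number of infected nodes on leg $j$, not counting teeth. With probability $1-o(1)$, the rumor reaches the backbone, stays within distance $2t$ of leg $i$ along it, and exhausts no leg. Since the rumor advances along a path as a Poisson process,
$$X_i=t+y-h+O_P(\sqrt t).$$
Here $y-h\ge\ell$. Every other $X_j$ is dominated by a Poisson variable of mean $t$, so it exceeds $t+\ell/2$ with probability at most $Ce^{-c\sqrt t}$. Thus the largest $X_j$ identifies $i$ with probability $1-o(1)$.

Let $\bar X$ be the mean of $X_j$ over the $k=\lceil t^{1/4}\rceil$ other legs nearest to leg $i$. Since $k\le\sqrt\ell$, the bases of these legs are all infected at times $y+h+O_P(\sqrt\ell)$. Given those times the legs are independent, and $\bar X$ has variance at most $t/k\le\ell$. Hence
$$\bar X=t-y-h+O_P(\sqrt\ell).$$
Now $X_i-\bar X=2y+O_P(\sqrt t)$ identifies $y$, and then $\bar X$ identifies $h$. For large $K$ the rule succeeds with probability at least $1/2$, so $p_t(G)\ge ct^{-3/8}$.

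Both examples so far are trees, so $\delta(G)\le\delta$ once they are large enough.

**The terms $\delta^{1/3}$ and $\delta^{1/2}$.** Let $\ell$ be a large integer with $2\ell\le t$. Take a connected cubic graph, call its nodes *junctions*, and replace each edge by a path of length $\ell$, a *link*. On each link, attach a tooth of length $\lfloor\ell/10\rfloor$ at every position $y\in[0.4\ell,0.6\ell]$ that is a multiple of $\lceil K\sqrt\ell\rceil$. The candidates are the tooth nodes whose height $h$ is such a multiple. Each link accounts for $\Theta(\ell^{3/2})$ nodes and $\Theta(\ell)$ candidates.

Choose the girth so large, given $t$, that the rumor stays in a ball without cycles with probability close to one. We may then argue as if the cubic graph were a tree.

Fix a junction $z$ and one of its three branches. Give each link node $x$ of the branch, junctions included, the weight $\theta(x)=2^{-j}$, where $j\ell<d(z,x)\le(j+1)\ell$. Let $F(s)$ be the total weight infected by time $s$ when the rumor starts at $z$.

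At all times, the uninfected link nodes of the branch that have an infected neighbor carry total weight one. Such a node $x$ waits for a time $\omega_x$, the delay of the edge entering it. Put $W=\sum_x\theta(x)^2\omega_x$. For $|\lambda|\le1/2$, the exponential supermartingale of the jump process $F$ and the inequality $e^{\lambda\theta}-1\le\lambda\theta+\lambda^2\theta^2$ give
$$\mathbf E\,e^{\lambda(F(s)-s)-\lambda^2W}\le1.$$
Since $\sum_x\theta(x)^2=2\ell$, we also have $\mathbf E\,e^{\lambda^2W}\le e^{4\lambda^2\ell}$. The Cauchy–Schwarz inequality with $\lambda=\pm\ell^{-1/2}$ yields
$$\mathbf E\,e^{|F(s)-s|/(2\sqrt\ell)}\le2e^2\qquad\text{for all }s\ge0.\tag{8}$$

Now let the source be a candidate $v$. For each junction $z$, let $F_z$ be the least weight of the snapshot in the three branches at $z$. A branch not containing $v$ has weight $F((t-T(v,z))_+)$, with $F$ independent of $T(v,z)$. By the triangle inequality, the branch containing $v$ has weight at least $F(s)$, for its own process $F$, whenever $T(v,z)\le t-s$. Apply (8) in both cases, in the second with $s=t-d(v,z)-a\sqrt\ell$ and $a$ large. At the two ends of the link of $v$ this gives
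$$F_z=t-d(v,z)+O_P(\sqrt\ell),\qquad d(v,z)\le0.7\ell.$$

Every other junction has $d(v,z)\ge1.4\ell$. For it, $F_z\ge t-\ell$ requires either $T(v,z)\le0.85\,d(v,z)$ or a deviation of at least $0.1\,d(v,z)$ in (8). This has probability at most $Ce^{-c\,d(v,z)/\sqrt\ell}$. There are $O(2^j)$ junctions within distance $j\ell$ of $v$, so the sum of these probabilities tends to zero as $\ell\to\infty$.

The two largest values $F_z,F_{z'}$ therefore identify the link. Their difference gives $y$ up to $O_P(\sqrt\ell)$. Their sum is $2t-\ell-2h+O_P(\sqrt\ell)$, which gives $h$. Hence $p_t(G)\ge c\ell^{-1/2}$, while $\delta(G)\le C\ell^{-3/2}$.

If we omit the teeth and use their attachment points as candidates, the rule needs no clock. The resulting graph has $\bar p_t(G')\ge c\ell^{-1/2}$ and $\delta(G')\le C/\ell$.

Take $\ell=\lceil C\delta^{-2/3}\rceil$ for $G$ and $\ell=\lceil C/\delta\rceil$ for $G'$, with $C$ large. If this makes $2\ell>t$, then $\ell^{-1/2}\le Ct^{-1/2}$ and the tree example already suffices. Otherwise use the better of the two examples. ∎

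### 5.3 Proof of Theorem 3

Put $D=\alpha+1$, and let $U=B(o,R)$. In this subsection, constants may depend on $\alpha,b_1,b_2$. Comparing volumes in (4) gives the *packing bound*: for $1\le s\le r$, a ball of radius $r$ contains at most $C(r/s)^D$ nodes that are pairwise at distance at least $s$.

**Upper bounds.** Let $\rho=\lfloor t/100\rfloor$. By the packing bound, $U$ is covered by $C(R/t)^D$ balls of radius $\rho$. It suffices to prove, for each such ball $B=B(w,\rho)$, that
$$S_t(B)\le C\sqrt t\log t,\qquad\bar S_t(B)\le C\sqrt t.$$

Root the tree at $w$. The *skeleton* is the union of the paths from $w$ to those nodes at depth $2\rho$ that have a descendant at depth $3\rho$. Such descendants of different nodes are at least $2\rho$ apart, so the number of these paths is bounded. There is therefore an interval of depths inside $[\rho,2\rho]$, of length $L\ge ct$, in whose interior the skeleton does not branch. Over this interval the skeleton consists of $k\le C$ edge-disjoint paths, the $i$th going from $q_i$ down to $p_i$.

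Let $P^\circ_{v,u}$ be the law of $A_u\cup B(w,3\rho)$. For $v\in B$ and $u\ge t$, it is within $Ce^{-ct}$ of $P_{v,u}$ in total variation, by (1) and (4). Since $|B|\le Ct^D$, we may work with $P^\circ$.

Every node outside $B(w,3\rho)$ descends from some $p_i$. So $P^\circ_{v,u}$ is obtained from the vector $(T(v,p_i))_{i\le k}$ by a kernel that does not depend on $v$. The density of this vector is
$$f_v(s)=\mathbf E\prod_{i\le k}\gamma_L\big(s_i-T(v,q_i)\big).$$
Let $\mathbf d_v=(d(v,p_i))_{i\le k}$. By (2) and the triangle inequality,
$$f_v(s)\le Ct^{-k/2}\exp\Big(-\frac{\|s-\mathbf d_v\|_1}{4k\sqrt t}\Big)\;\mathbf E\exp\Big(\sum_{i\le k}\frac{|T(v,q_i)-d(v,q_i)|}{4k\sqrt t}\Big).$$
The last expectation is bounded, by Hölder's inequality and (2). Proposition 1(iii) now shows that, at any fixed time, a group of sources whose vectors $\mathbf d_v$ are within $O(\sqrt t)$ of each other contributes at most $C$.

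Define the *foot* $x$ of a source $v$ to be its nearest skeleton node, and its *height* to be $h=d(v,x)$. Then $\mathbf d_v=\mathbf d_x+(h,\dots,h)$. Cut each skeleton path into $O(\sqrt t)$ intervals of at most $\lceil\sqrt t\rceil$ nodes. Let $H_I\le\rho$ be the largest height of a source in $B$ with foot in the interval $I$, or zero if there is none. The sources with foot in $I$ fall into at most $1+H_I/\sqrt t$ groups.

Fix one skeleton path and an integer $s\in[\sqrt t,\rho]$. Above each interval with $H_I\ge s$, choose a node of height $s$. These nodes are at least $2s$ apart. Those whose feet lie in a stretch of length $s$ lie in a ball of radius $2s$, so there are boundedly many of them. Thus at most $Ct/s$ intervals have $H_I\ge s$, and
$$\sum_IH_I\le Ct+\sum_{\sqrt t\le s\le\rho}\frac{Ct}s\le Ct\log t.$$
There are therefore at most $C\sqrt t\log t$ groups. This proves the first bound.

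For the second bound, note that a source $v\in B$ off the skeleton lies in a branch that hangs from its foot $x$ and is contained in $B(w,3\rho)$. So $P^\circ_{v,u}$ is a mixture of the laws $P^\circ_{x,u-s}$, with $s$ distributed as $T(v,x)$. Hence
$$\frac1t\int_t^{2t}P^\circ_{v,u}\,du\le\frac1t\int_{t/2}^{2t}P^\circ_{x,u}\,du+[Ce^{-ct}].$$
The feet form $O(\sqrt t)$ groups, so $\bar S_t(B)\le C\sqrt t$.

**Lower bounds.** Take a maximal set of *centers* in $B(o,R/2)$ that are more than $16t$ apart. By (4) there are at least $c(R/t)^D$ of them. From each center choose an infinite ray, and number its nodes $0,1,2,\dots$. Feet and heights now refer to this ray.

There is a constant $K_0$ such that, for every integer $h\ge1$, each stretch of $K_0h$ consecutive ray nodes contains the foot of a node of height $h$. Otherwise the ball of radius $K_0h/3$ around the middle of the stretch would be covered by $K_0$ balls of radius $2h$. This would give $b_1(K_0/3)^D\le K_0b_22^D$, which is false for large $K_0$ because $D>1$.

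Let $\sigma=\lceil K\sqrt t\rceil$. For each positive multiple $h$ of $\sigma$ with $h\le t/(4K_0)$, cut the positions $[3t,4t]$ into stretches of $K_0h$ nodes. Above every second stretch, choose a candidate of height $h$. Any two candidates differ by at least $\sigma$ in foot or in height. The candidates lie in $U$, and their number per center is at least
$$\sum_h\frac{ct}h\ge c\sqrt t\log t.$$

Let the source be a candidate with foot $x$ and height $h$. With probability $1-o(1)$ the rumor stays within distance $3t$ of the source until time $2t$. It then stays within $8t$ of the center, which identifies the center and the ray. The infected part of the ray is an interval with midpoint $x+O_P(\sqrt t)$ and half-length $t-h+O_P(\sqrt t)$. For large $K$, this identifies the source with probability at least $1/2$. Hence $S_t(U)\ge c(R/t)^D\sqrt t\log t$.

Without a clock, use as candidates the ray nodes in $[3t,4t]$ whose positions are multiples of $\sigma$, and decode from the midpoint alone. This gives $\bar S_t(U)\ge c(R/t)^D\sqrt t$. Dividing by $|U|=\Theta(R^D)$ completes the proof. ∎

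### 5.4 Proof of Theorem 4

The network has slow edges, which provide the expansion, and a fast layer, through which the rumor reaches all distant nodes. We assume $\varepsilon\le1/10$ and prove the theorem with $5\varepsilon$ in place of $\varepsilon$. Set
$$m=\Big\lfloor\frac{\log_2N}{1+2\varepsilon}\Big\rfloor,\qquad k=\lceil\varepsilon m\rceil,\qquad a=\Big\lceil\frac{10}\varepsilon\Big\rceil,\qquad L=\Big\lceil\frac{3200}{\varepsilon^2}\Big\rceil,\qquad t=5mL.$$
Throughout, $m$ is large in terms of $\varepsilon$.

**The network.** We use two known results. There are cubic graphs of arbitrarily large girth whose second largest adjacency eigenvalue is at most $2\sqrt2$ [17]. Every cubic graph has a 2-lift, that is, a double cover, all of whose new eigenvalues are at most $2\sqrt2$ [18].

Start with such a graph $H_0$ of girth greater than $2m+3$, and let $H_j$ be such a lift of $H_{j-1}$ for $1\le j\le m$. Every $H_j$ has expansion at least $\eta_0=(3-2\sqrt2)/2$. Call $H_j$ *level $j$*, and call its edges *horizontal*. Join each node of $H_j$ to its image in $H_{j-1}$ by a *vertical* edge. The resulting tower has maximum degree six.

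The tower has expansion at least $\eta_0/3$. To see this, let a set $W$ occupy a fraction $s_j$ of level $j$, and write $\partial W$ for its outgoing edges. Passing to the complement, we may assume $s_m\le1/2$, and it suffices to show $|W|\le3|\partial W|/\eta_0$. Let $J$ be the last level with $s_J>1/2$, or $J=-1$ if there is none. The horizontal edges show that $W$ has at most $|\partial W|/\eta_0$ nodes in the levels after $J$. If $J\ge0$, the horizontal edges of level $J+1$ and the vertical edges between levels $J$ and $J+1$ give
$$|\partial W|\ge\big(\eta_0s_{J+1}+s_J-s_{J+1}\big)|H_{J+1}|\ge\frac{\eta_0}2\sum_{j\le J}|H_j|.$$
Adding the two bounds proves the claim.

To obtain $G$, replace each vertical edge by a path of length $L$, each edge of level $0$ by a path of length $aL$, and every other horizontal edge by a path of length $4aL$. These lengths depend only on $\varepsilon$, so $G$ has expansion at least some $\eta(\varepsilon)>0$.

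**Short paths avoid a seam.** Extend the level $\lambda(x)\in[0,m]$ and the projection to $H_0$ linearly along the subdivided edges. Assign each node of $G$ to a node of $H_0$ nearest to its projection, breaking ties by a fixed orientation of $H_0$. Fix $o\in H_0$ and a source $v$ assigned to $o$. Let $j(x)$ be the distance in $H_0$ from $o$ to the projection of $x$. The route through level $0$ gives
$$d(v,x)\le\big(\lambda(v)+\lambda(x)+a\,j(x)+8a\big)L.\tag{9}$$

Let $j_0=\lceil m/a\rceil$, and let $Y=\{x:j(x)\le2j_0\}$. The *seam* consists of the horizontal paths at levels greater than $k$ that run from $j=j_0$ to $j=j_0+1$.

We claim that a path from $v$ to a node $x\notin Y$ that uses a seam edge has length at least $d(v,x)+kL$. Its horizontal steps cover a distance of at least $j(x)-1$ in $H_0$, at a cost of at least $aL$ per unit. There are two cases.

- The path visits level $0$ both before and after the seam edge. Then its vertical length is at least $(\lambda(v)+\lambda(x)+2k)L$. Its length exceeds the right side of (9) by at least $(2k-9a)L$.
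- One of these two parts avoids level $0$. That part covers a horizontal distance of at least $j_0-1$, at an extra cost of $3aL$ per unit. The length then exceeds the right side of (9) by at least $(m-12a)L$.

Both excesses are at least $kL$, which proves the claim.

Let $\mathcal E$ be the event that every simple path from $v$ with at most $2t$ edges has delay differing from its length by less than $kL/2$. There are at most $(2t+1)6^{10m+2}$ such paths. By (1), each fails with probability at most $2e^{-\varepsilon^2mL/160}\le2e^{-20m}$. Thus $\mathbf P(\mathcal E^c)\le2^{-m}$.

On $\mathcal E$, all of $Y$ is infected by time $t$, because (9) gives $d(v,x)\le(4m+10a)L$ on $Y$. Also, every simple path from $v$ with delay at most $t$ has fewer than $2t$ edges. By the claim, the fastest path to an infected node outside $Y$ avoids the seam, since otherwise a shortest path would be faster. So on $\mathcal E$,
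$$A_t=Y\cup A_t^\circ,\tag{10}$$
where $A_t^\circ$ is the snapshot in the graph $G^\circ$ obtained by deleting the seam edges.

**Symmetry.** The ball of radius $j_0+1$ around $o$ in $H_0$ is a tree, so all the lifts are trivial over it. There the tower is the Cartesian product of this ball with a binary tree of depth $m$.

Let $\varphi$ be an automorphism of the binary tree that fixes levels $0,\dots,k$. Apply $\varphi$ to all nodes with $j(x)\le j_0$, and fix all other nodes. Every horizontal path leaving this region either belongs to the seam or starts at a node fixed by $\varphi$. We thus obtain an automorphism of $G^\circ$ that moves only nodes of $Y$. Hence the set $Y\cup A_t^\circ$ has the same law for the sources $v$ and $\varphi(v)$.

These automorphisms have at most $2^k$ orbits on each level of the binary tree. So they have at most $C_\varepsilon m2^k$ orbits on the sources assigned to $o$. The graph $G$ has at least $2^m|H_0|$ nodes. By (10) and Proposition 1(i),
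$$p_t(G)\le C_\varepsilon m2^{k-m}+2^{-m}\le2^{-(1-2\varepsilon)m}\le N^{-1+5\varepsilon}.$$
The same bound holds at all later times, since $p_u(G)$ is non-increasing.

Finally, on $\mathcal E$ the snapshot lies in $B(v,2t)$. On this ball $j(x)\le10m/a+1\le\varepsilon m+1$. So the snapshot has at most $C_\varepsilon2^{(1+\varepsilon)m}\le N$ nodes. ∎

## 6 Conclusion and Future Work

For a uniformly random source, faster growth does not lead to detection. Geometric trees are polynomially worse than the line, and the best finite tree improves on the line only from $t^{-1/2}$ to $t^{-3/8}$, and only with a clock. Detection at large times needs a positive density of cycles, and expansion does not guarantee it with any uniform constant.

The graphs in Theorem 4 depend on $N$. We do not know whether there is a single sequence of bounded degree expanders $G_i$ with $\lim_{t\to\infty}\limsup_ip_t(G_i)=0$. Nor do we know whether a nearly optimal spectral gap forces a constant detection probability. A further direction is to find the analogue of the exponent $3/8$ for graphs of bounded treewidth.

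## Appendix: Proof of Estimates (1)–(3)

For $|\lambda|\le1/2$, a delay $\omega$ satisfies $\mathbf E\,e^{\lambda(\omega-1)}=e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}$. Markov's inequality with $\lambda=\pm x/(2J)$ gives (1).

Stirling's formula gives $\sup_s\gamma_j(s)\le Cj^{-1/2}$. Estimate (2) then follows by taking $\lambda=\pm1/(2\sqrt j)$ in the identity
$$e^{\lambda(s-j)}\gamma_j(s)=\Big(\frac{e^{-\lambda}}{1-\lambda}\Big)^j(1-\lambda)\,\gamma_j\big((1-\lambda)s\big).$$

Shifting a unimodal density by $a$ changes it in total variation by at most $|a|$ times its maximum. This is the first part of (3). For the second part, $\gamma_j(s)$ is the probability that a Poisson variable of mean $s$ equals $j-1$, so it is at most $Cs^{-1/2}$. This bounds the integral over $[0,\ell]$ by $C\sqrt\ell$. For $s\ge\ell$ the maximum is attained at $j=\ell$, and $\gamma_\ell$ has integral one. ∎
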